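# One Hessian Is Enough: Optimal Global Rates for Distributed Newton Methods on Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Islamov, Qian and Richtárik showed that a server which knows the Hessian at the optimum converges quadratically near the solution while its workers send only gradients. We determine what this matrix is worth far from the solution. For empirical risk minimization with linear predictors and convex losses with Lipschitz second derivative, the optimal error after $k$ rounds is $k^{-9/2}$, up to logarithms. Our first method, CENTROID-NEWTON-STAR, attains this rate with $O(d)$ communication per worker and round, independently of the condition number. A lower bound shows that an exact Hessian in every round does no better. For comparison, the optimal second-order rate for general convex functions is $k^{-7/2}$. We then remove the knowledge of the optimum and find the whole trade-off: with $q$ Hessians, the optimal exponent is $\frac92-\frac32\cdot3^{-q}$. Our second method, CENTROID-NEWTON-REFRESH, attains it.

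## 1 Introduction

A Hessian costs far more to transmit than a gradient, so it matters how much curvature information a distributed method needs. Islamov, Qian and Richtárik [1] gave a local answer. Their method NEWTON-STAR uses the Hessian at the optimum in every step and keeps the quadratic rate of Newton's method. Their global guarantee for convex problems, proved for CUBIC-NEWTON-LEARN, is only $O(1/k)$. This paper gives the global answer.

### 1.1 The problem and the communication model

As in [1], there are $n$ workers with $m$ samples each, and the task is to minimize

$$P(x)=\frac1n\sum_{i=1}^nf_i(x)+\frac\lambda2\|x\|^2,\qquad f_i(x)=\frac1m\sum_{j=1}^m\varphi_{ij}(a_{ij}^\top x),\qquad x\in\mathbb R^d,\quad\lambda\ge0.$$

**Assumption 1.1.** Every loss is twice differentiable, $0\le\varphi_{ij}''\le\gamma$, and $\varphi_{ij}''$ is $\nu$-Lipschitz. Moreover $\|a_{ij}\|\le R$, and some minimizer $x^*$ lies within distance $D$ of the starting point $x^0$. The server knows $\gamma,\nu,R,D,\lambda$.

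This is the standing assumption of [1], together with the convexity of the losses used there for NL1. Write $P^*=P(x^*)$ and

$$M=\nu R^3,\qquad \kappa=\frac{\gamma}{\nu RD},\qquad h_{ij}(x)=\varphi_{ij}''(a_{ij}^\top x),\qquad \mathbf H(x)=\nabla^2P(x),\qquad \mathbf H_*=\mathbf H(x^*).$$

Let $\operatorname{avg}$ denote the mean over all $nm$ samples. Then

$$\mathbf H(x)-\mathbf H(y)=\operatorname{avg}\,\big(h_{ij}(x)-h_{ij}(y)\big)a_{ij}a_{ij}^\top. \tag{1}$$

In particular, $\mathbf H$ is $M$-Lipschitz in the nuclear norm $\|\cdot\|_*$.

In a *gradient round*, the server broadcasts a point $x$ and each worker returns $f_i(x)$ and $\nabla f_i(x)$. In a *Hessian round*, each worker also returns $\nabla^2f_i(x)$. Computation at the server is free, as in [1].

### 1.2 How much is the Hessian at the optimum worth?

Let $\mathcal E_*(k)$ be the smallest error $P(x)-P^*$ that a deterministic method can guarantee using $\mathbf H_*$ and $k$ gradient rounds. Let $\mathcal E_q(k)$ be the same quantity for methods that do not know $\mathbf H_*$, but use $k$ gradient rounds and $q$ Hessian rounds in any adaptive order. The guarantees must hold for all $d,n,m,\lambda$. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log k$.

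**Theorem 1.2 (Optimal rates).** Let $k$ exceed an absolute constant, and let $k^{-3/2}\le\kappa\le k^3$. Then, for $0\le q\le k$,

$$\mathcal E_*(k)=\tilde\Theta\left(\frac{MD^3}{k^{9/2}}\right),\qquad \mathcal E_q(k)=\tilde\Theta\left(\left(\frac{\gamma R^2D^2}{k^3}\right)^{3^{-q}}\left(\frac{MD^3}{k^{9/2}}\right)^{1-3^{-q}}\right).$$

For fixed problem constants, the condition on $\kappa$ holds for all large $k$.

### 1.3 Summary of contributions

*Table 1: Optimal errors proved in this paper, up to logarithms.*

| Information besides $k$ gradient rounds | Error | Upper bound | Lower bound |
|---|---|---|---|
| none | $k^{-3}$ | Theorem 4.1 | Theorem 5.2 |
| one Hessian round | $k^{-4}$ | Theorem 4.1 | Theorem 5.2 |
| two Hessian rounds | $k^{-13/3}$ | Theorem 4.1 | Theorem 5.2 |
| between $\lceil\log_3\log k\rceil$ and $k$ Hessian rounds | $k^{-9/2}$ | Theorem 4.1 | Theorem 5.1 |
| the matrix $\mathbf H_*$ | $k^{-9/2}$ | Theorem 3.1 | Theorem 5.1 |

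- **An optimal global method with one Hessian.** CENTROID-NEWTON-STAR (CNS) uses $\mathbf H_*$, values and gradients. Its guarantee contains neither $\gamma$ nor $\lambda$, even inside logarithms.
- **An optimal method that does not know the optimum.** CENTROID-NEWTON-REFRESH (CNR) removes two thirds of the remaining deficit in the exponent with each Hessian round.
- **Matching lower bounds.** We also show that the linear structure is essential. For general convex functions, $\mathbf H_*$ is strictly less useful than a Hessian in every round.

These are results about information. The methods compute exact Gaussian centroids, and we have not optimized the logarithmic factors. The lower bounds need the dimension to grow with $k$, and they do not cover a server that holds all feature vectors in advance.

### 1.4 Related work

*Table 2: Global dimension-free guarantees for convex problems, up to logarithms.*

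| Method | Curvature information | Error |
|---|---|---|
| CUBIC-NEWTON-LEARN [1], FedNL-CR [2] | compressed, every round | $k^{-1}$ |
| Bergou et al. [3] | compressed, every round | $k^{-2}$ |
| Liu et al. [4] | none | $k^{-7/3}$ |
| Monteiro and Svaiter [5] | exact, every round | $k^{-7/2}$ |
| **CNR (this work)** | one Hessian round | $k^{-4}$ |
| **CNS (this work)** | $\mathbf H_*$ only | $k^{-9/2}$ |

Arjevani, Shamir and Shiff [6] proved that $k^{-7/2}$ is optimal for general convex functions with Lipschitz Hessian. Work on lazy Hessians [7, 8, 9] studies the cost of using fewer Hessians on that class, and so cannot pass this rate. We know of no faster dimension-free guarantee under Assumption 1.1. There is no conflict with [6]: when their hard function is written as an average of $k$ losses, $\nu R^3$ is of order $k$ times its Hessian Lipschitz constant.

The closest work on the structure of the problem is by Liu et al. [4]. They exploit a bounded Hessian trace by splitting off a subspace of large curvature. This gives the optimal exponent $3$ for quadratics, but $7/3$ for nonquadratic objectives.

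Our methods borrow several further ideas:

- The cubic step is due to Nesterov and Polyak [10]. The relative error test and the use of bisection follow [5].
- Jiang and Mokhtari [11] and Karmarkar, O'Carroll and Sidford [12] learn curvature from failed steps and charge the failures to a matrix norm.
- Bubeck and Lee [13] search toward the center of a localization set. Gaussian-weighted centroids appear in [14].

Our lower bounds use the standard resisting oracle. Theorem 5.1 adapts the cubic chain of [6], with the flat regions used against randomized methods in [15]. Theorem 5.2 needs a different construction, in which each chain switches on the curvature of the next.

## 2 Three Steps Towards a Global NEWTON-STAR

This section motivates the method and proves two lemmas that its analysis needs.

### 2.1 A small error forces nearly correct curvature

Let $\mathcal B(x,y)=P(x)-P(y)-\langle\nabla P(y),x-y\rangle$.

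**Lemma 2.1.** For all $x,y$,

$$\operatorname{avg}|h_{ij}(x)-h_{ij}(y)|^3\le\operatorname{avg}\big(h_{ij}(x)^{3/2}-h_{ij}(y)^{3/2}\big)^2\le7\nu^2\mathcal B(x,y),$$

and the first inequality holds term by term. Consequently,

$$\|\mathbf H(x)-\mathbf H_*\|_*\le\big(7M^2(P(x)-P^*)\big)^{1/3}. \tag{2}$$

*Proof.* Fix a loss $\varphi$ and real numbers $s,t$. Put $h=\varphi''$, $a=h(s)$ and $b=h(t)$. We have $h\ge0$, $|a-h(u)|\le\nu|s-u|$, and $|h'|\le\nu$ almost everywhere. Hence

$$\nu^2\big(\varphi(s)-\varphi(t)-\varphi'(t)(s-t)\big)=\nu^2\int_t^sh(u)(s-u)\,du\ge\left|\int_t^sh\,(a-h)\,h'\,du\right|=\frac{(a-b)^2(a+2b)}6.$$

Superadditivity of $w\mapsto w^{3/2}$ and the Cauchy–Schwarz inequality give

$$|a-b|^3\le(a^{3/2}-b^{3/2})^2=\left(\frac32\int_b^a\sqrt w\,dw\right)^2\le\frac98(a-b)^2(a+b).$$

Now average over the samples. The regularizer only increases $\mathcal B$. Inequality (2) follows from (1) and Jensen's inequality. ∎

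### 2.2 A failed step exposes a direction

Suppose that the difference between the true Hessian and its estimate stays between $-\mathbf G$ and $\mathbf G$, for a fixed but unknown $\mathbf G\succeq0$. When a Newton step with regularization $\tau$ fails, it exposes a direction in which $\mathbf G$ is at least of order $\tau$. Only $O(\operatorname{tr}\mathbf G/\tau)$ orthogonal directions can be exposed, and cutting planes can handle them.

A budget of $k$ rounds therefore allows $\tau\approx\operatorname{tr}\mathbf G/k$. Acceleration in the other directions suggests the error $\Delta\approx D^2\operatorname{tr}\mathbf G/k^3$. Inequality (2) suggests $\operatorname{tr}\mathbf G\approx(M^2\Delta)^{1/3}$. Together they predict $\Delta\approx MD^3/k^{9/2}$.

### 2.3 Keeping the curvature error in place

Lemma 2.1 does not supply a fixed $\mathbf G$, because different samples may have wrong curvature at different iterates. We need to control the average over samples of a *maximum over time*. To this end, each step will start from an average of earlier iterates at all dyadic lags, with weights

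$$\omega_l=2^{-l-1},\qquad l\ge0.$$

The descent inequality then bounds the right-hand side of the following estimate, whose proof is the classical Rademacher–Menshov chaining argument.

**Lemma 2.2.** Let $T=2^p$ with $p\ge4$. If $(c_t)_{t\le T}$ is a real sequence with $c_t=c_0$ for $t\le0$, then

$$\max_{t\le T}(c_t-c_0)^2\le p\sum_{l=0}^p\omega_l\Sigma_l,\qquad\text{where }\ \Sigma_l=\sum_{t=1}^T(c_t-c_{t-2^l})^2.$$

*Proof.* Fix $t$ and let $A_l=2^{-l}\sum_{0\le i<2^l}c_{t-i}$, so that $A_0=c_t$. Then

$$A_l-A_{l+1}=2^{-l-1}\sum_{0\le i<2^l}(c_{t-i}-c_{t-i-2^l}),\qquad A_p-c_0=2^{-p}\sum_{0\le i<T}(c_{t-i}-c_{t-i-T}).$$

Their squares are at most $\omega_l\Sigma_l/2$ and $2\omega_p\Sigma_p$, respectively. Add the differences, apply Cauchy–Schwarz, and use $p/2+2\le p$. ∎

## 3 CENTROID-NEWTON-STAR: Global Convergence with a Single Hessian

The method takes an accuracy $\epsilon>0$, a matrix $\hat{\mathbf H}\succeq0$, and a bound $\zeta\ge\|\hat{\mathbf H}-\mathbf H_*\|_*$. The setting of NEWTON-STAR is $\zeta=0$. Define

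$$J=1+\left(\frac{\zeta D^2}\epsilon\right)^{1/3}+\left(\frac{MD^3}\epsilon\right)^{2/9}.$$

### 3.1 CNS: the algorithm

Increase $\nu$ if necessary so that $\epsilon\le MD^3$; this at most doubles $J$. Then rescale the variable, the features and the objective so that $\nu=R=D=1$ and $\epsilon\le1$.

Let $p_0$ be a large absolute constant, and let $p\ge p_0$ be the least integer with $2^p\ge p^2J$. Set

$$T=2^p,\qquad r=p^3T^{-3/2},\qquad\Lambda=4(1+\zeta)^2/\epsilon.$$

**Removing the stiffest directions.** Let $V$ be spanned by the eigenvectors of $\hat{\mathbf H}$ with eigenvalue at most $\Lambda$. Write $\Pi$ for orthogonal projections and $\hat{\mathbf H}^+$ for the pseudoinverse, and put

$$\hat x=x^0-\hat{\mathbf H}^+\Pi_{V^\perp}\nabla P(x^0),\qquad\mathcal X=\hat x+V.$$

All later points lie in $\mathcal X$. Let $\mathcal G$ be the Gaussian measure on $\mathcal X$ with mean $\hat x$ and covariance $\frac5T\Pi_V$.

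**The trial step.** Given points $\bar x,v\in\mathcal X$, a subspace $W\subseteq V$, a number $\tau>0$ and $\theta\in[0,1]$, define

$$
\begin{aligned}
y&=\bar x+\theta(v-\bar x),\\
s&=\arg\min_{s\in W}\ \langle\nabla P(y),s\rangle+\tfrac12\langle\hat{\mathbf H}s,s\rangle+\tfrac\tau2\|s\|^2+\tfrac\tau{3r}\|s\|^3,\\
z&=y+s,\qquad\alpha=\tau(1+\|s\|/r),\qquad e=\Pi_W\big(\nabla P(z)-\nabla P(y)-\hat{\mathbf H}s\big).
\end{aligned}
$$

The trial costs two gradient rounds. We test it with

$$\rho(\theta)=\|e\|-\tfrac\alpha2\|s\|,\qquad\chi(\theta)=\langle\nabla P(z),v-\bar x\rangle,\qquad\phi=\max\{\rho,\chi\}.$$

> **Algorithm 1: one phase of CNS**
>
> **Input:** $\Delta>\epsilon$ and $w\in\mathcal X$ with $P(w)-P^*\le\Delta$.
>
> **Initialization:** $\tau=\Delta T^2/(128p^3)$, $\ \eta=\Delta/T$, $\ W=V$, $\ S=\mathcal X$, and $x_t=w$ for $t\le0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\bar x=\sum_{l\ge0}\omega_lx_{t-2^l}$. Let $v$ be the mean of $\mathcal G$ conditioned on $S$.
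> 2. If $\phi(0)>0$, take $\theta=0$. Otherwise, if $\phi(1)\le0$, take $\theta=1$. Otherwise, find $\theta\in(0,1]$ with $0<\phi(\theta)\le\eta$ by bisection.
> 3. If $\rho(\theta)>0$, make a *learning step*: replace $W$ by $W\cap\{s,e\}^\perp$. Set $x_t=y$ if $\theta=0$, and $x_t=z$ otherwise.
> 4. If $\rho(\theta)\le0$, make a *cutting step*: set $x_t=z$ and replace $S$ by $\{x\in S:\langle\nabla P(z),x-v\rangle\le0\}$.
>
> **Output:** the point $x_t$ with the least value of $P$.

CNS starts from $w=\hat x$ and $\Delta=4\Lambda$. While $\Delta>\epsilon$, it runs a phase, replaces $w$ by the output, and halves $\Delta$.

### 3.2 Theory

**Theorem 3.1 (Convergence of CNS).** Under Assumption 1.1, CNS finds $x$ with $P(x)-P^*\le\epsilon$ in $O(J\log^4(2J))$ gradient rounds. In particular, for $k$ above an absolute constant, $k$ gradient rounds give

$$P(x)-P^*\le C\log^{18}k\left(\frac{\zeta D^2}{k^3}+\frac{MD^3}{k^{9/2}}\right) \tag{3}$$

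with an absolute constant $C$.

Restarting CNS leads into the region where NEWTON-STAR converges quadratically.

**Corollary 3.2 (Strongly convex case).** Suppose that $P$ is $\mu$-strongly convex and $\mathbf H_*$ is known. Put $J_\mu=2+(MD/\mu)^{2/9}$. For $\delta\le\mu/(4M)$, a point within distance $\delta$ of $x^*$ can be found in

$$O\left(J_\mu\log^4J_\mu+\log\log\frac\mu{M\delta}\right)$$

gradient rounds.

By comparison, the global bound of [1, Theorem 4.4] has the factor $\gamma R^2/\mu+\sqrt{MR_x/\mu}+1$, where $R_x$ is the radius of the initial sublevel set.

## 4 CENTROID-NEWTON-REFRESH: Doing Without the Optimum

By (2), the Hessian at an accurate point is a good substitute for $\mathbf H_*$. By (3), a good substitute produces a more accurate point. CNR alternates between the two.

> **Algorithm 2: CNR**
>
> Set $q'=\min\{q,\lceil\log_3\log k\rceil\}$, $\ \hat{\mathbf H}_0=\lambda\mathbf I$ and $\zeta_0=\gamma R^2$.
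>
> **For** $b=0,\dots,q'$:
>
> 1. Run CNS from $x^0$ with $(\hat{\mathbf H}_b,\zeta_b)$ and a budget of $\lfloor k/(q'+1)\rfloor$ rounds. Call its output $w_b$ and its guaranteed error $\epsilon_b$.
> 2. If $b<q'$, obtain $\hat{\mathbf H}_{b+1}=\mathbf H(w_b)$ in a Hessian round, and set $\zeta_{b+1}=(7M^2\epsilon_b)^{1/3}$.
>
> **Output:** $w_{q'}$.

**Theorem 4.1 (Convergence of CNR).** Under the conditions of Theorem 1.2, CNR has error

$$\tilde O\left((\kappa k^{3/2})^{3^{-q}}\,\frac{MD^3}{k^{9/2}}\right).$$

Suppose that the server stores the features, as in Option 2 of [1]. A Hessian can then be sent as $m$ coefficients per worker. Thus CNR reaches error $\tilde O(MD^3/k^{9/2})$ in $k+O(\lceil m/d\rceil\log\log k)$ rounds of $O(d)$ communication, with no knowledge of the optimum.

## 5 Lower Bounds

The first bound allows far more information than CNS uses.

**Theorem 5.1 (The exponent $9/2$ is optimal).** Let $k\ge1$ and $\kappa\ge k^{-3/2}$. Give the server $\mathbf H_*$, all coefficients $h_{ij}(x^*)$, and $k$ Hessian rounds. In each round, also reveal $a_{ij}$ and $\varphi_{ij}$ for every sample whose loss is not constant near the query. For every deterministic method, there is a problem in dimension $2k+2$ satisfying Assumption 1.1 on which the error is at least

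$$10^{-4}\,\frac{MD^3}{(k+1)^{9/2}}.$$

The same bound holds with probability at least $1/2$ for randomized methods whose queries and output stay within distance $\varrho$ of $x^0$, provided $d\ge k+1+128(k+1)^5\varrho^2/D^2$.

**Theorem 5.2 (The trade-off is optimal).** Let $k\ge1$, $0\le q\le k$ and $k^{-3/2}\le\kappa\le k^3$. For an absolute constant $c>0$,

$$\mathcal E_q(k)\ge\frac c{(q+1)^3}\,(\kappa k^{3/2})^{3^{-q}}\,\frac{MD^3}{k^{9/2}}.$$

These results prove Theorem 1.2. The upper bounds are Theorems 3.1 and 4.1, and the lower bound on $\mathcal E_*$ is Theorem 5.1. For $q\le\log_3\log k$, use Theorem 5.2. For larger $q$, the factor $(\kappa k^{3/2})^{3^{-q}}$ is at most $e^{9/2}$, so Theorem 5.1 with $2k$ rounds suffices.

Without the linear structure, $\mathbf H_*$ cannot even recover the rate $k^{-7/2}$.

**Proposition 5.3.** On general convex functions with $M$-Lipschitz Hessian in operator norm and $\|x^0-x^*\|\le D$, every deterministic method using $\mathbf H_*$ and $k$ value and gradient queries has worst-case error at least $MD^3/(48(k+1)^3)$.

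# Appendix

## A Proofs for CNS (Section 3)

We use the normalization of Section 3.1. Constants in $O(\cdot)$ are absolute and do not depend on $p_0$, which is chosen last. Since $T\ge p^2J$, the numbers $\zeta$, $1/\epsilon$ and $\Lambda$ are at most $T^{O(1)}$. In particular, there are $O(p)$ phases.

We need three standard facts.

- **(F1)** A closed half-space containing the mean of a log-concave probability distribution has probability at least $1/e$ [16].
- **(F2)** Centered jointly Gaussian variables satisfy $\Pr(|Z_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le c_i)$ [17].
- **(F3)** If $\xi\sim N(0,\sigma^2\mathbf I)$ and $\mathcal C=-\mathcal C$, then $\Pr(\xi\in u+\mathcal C)\ge e^{-\|u\|^2/(2\sigma^2)}\Pr(\xi\in\mathcal C)$. This follows by averaging the density at $u+\xi$ and $u-\xi$.

### A.1 Initialization

By (1), $\|\mathbf H(x)-\hat{\mathbf H}\|\le\zeta+\|x-x^*\|$, and therefore

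$$\|\Pi_V\mathbf H(x)\|\le\Lambda+\zeta+\|x-x^*\|. \tag{4}$$

**Lemma A.1.** The projection $\tilde x$ of $x^*$ onto $\mathcal X$ satisfies $\|\tilde x-\hat x\|\le1$ and $P(\tilde x)-P^*\le\epsilon/4$. Also $\|\hat x-x^*\|\le2$ and $P(\hat x)-P^*\le4\Lambda$.

*Proof.* We have $\tilde x-\hat x=\Pi_V(x^*-x^0)$, which has norm at most $1$. Write $\nabla P(x^0)=\hat{\mathbf H}(x^0-x^*)+e_0$, where $\|e_0\|\le1+\zeta$. Then

$$u:=\tilde x-x^*=-\hat{\mathbf H}^+\Pi_{V^\perp}e_0.$$

Thus $\|u\|\le(1+\zeta)/\Lambda\le1$ and $u^\top\hat{\mathbf H}u\le(1+\zeta)^2/\Lambda$. Taylor's formula gives

$$P(\tilde x)-P^*\le\tfrac12u^\top\hat{\mathbf H}u+\tfrac12(1+\zeta)\|u\|^2\le(1+\zeta)^2/\Lambda=\epsilon/4.$$

Finally, $\|\hat x-x^*\|\le2$. Convexity and (4) give $P(\hat x)-P(\tilde x)\le\|\Pi_V\nabla P(\hat x)\|\le2(\Lambda+\zeta+2)$, and hence $P(\hat x)-P^*\le4\Lambda$. ∎

### A.2 Descent within a phase

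Fix a phase with valid input. A subscript $t$ denotes the quantity selected in iteration $t$, and $g_t=\nabla P(x_t)$.

By (F1), each cut keeps at least a fraction $1/e$ of $\mathcal G(S)$, so the centroids exist. The bisection keeps $\phi\le0$ at its left endpoint and $\phi>0$ at its right endpoint. It terminates because $\phi$ is continuous.

**Lemma A.2.** Every iteration satisfies

$$\langle g_t,\bar x_t-x_t\rangle\ge\tfrac\tau4\|x_t-y_t\|^2-2\eta. \tag{5}$$

Every cutting step also satisfies

$$\langle g_t,v_t-x_t\rangle\ge0,\qquad\|\Pi_{W_t}g_t\|\le\tfrac32\alpha_t\|s_t\|. \tag{6}$$

*Proof.* In a learning step with $\theta=0$, we have $x_t=y_t=\bar x_t$, so (5) holds. In all other cases, $x_t=z$, $\rho\le\eta$ and $\theta\chi\le\eta$. The optimality condition for $s$ gives $\Pi_Wg_t=e-\alpha s$, and hence

$$-\langle g_t,s\rangle\ge\tfrac\alpha2\|s\|^2-\rho\|s\|.$$

Since $\eta\le\tau\le\alpha$,

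$$\langle g_t,\bar x-z\rangle=-\theta\chi-\langle g_t,s\rangle\ge-\eta+\tfrac\tau2\|s\|^2-\eta\|s\|\ge\tfrac\tau4\|s\|^2-2\eta.$$

In a cutting step, $\rho\le0$, and either $\theta=1$ or $\chi>0$. Thus $\langle g_t,v-z\rangle=(1-\theta)\chi-\langle g_t,s\rangle\ge0$. The last claim follows from $\|e\|\le\alpha\|s\|/2$. ∎

**Lemma A.3.** We have

$$\sum_{l\ge0}\omega_l\sum_{t=1}^T\mathcal B(x_{t-2^l},x_t)+\frac\tau4\sum_{t=1}^T\|x_t-y_t\|^2\le p\Delta. \tag{7}$$

*Proof.* The definition of $\bar x_t$ gives

$$\sum_l\omega_l\mathcal B(x_{t-2^l},x_t)+\langle g_t,\bar x_t-x_t\rangle=\sum_l\omega_l\big(P(x_{t-2^l})-P(x_t)\big).$$

For each $l$, telescoping gives $\sum_{t=1}^T(P(x_{t-2^l})-P(x_t))\le\min\{2^l,T\}\Delta$. Also $\sum_l\omega_l\min\{2^l,T\}=p/2+1$. Sum over $t$ and use (5). The left-hand side of (7) is then at most $(p/2+3)\Delta\le p\Delta$. ∎

**Lemma A.4.** Every iterate satisfies $\|x_t-\hat x\|\le\max\{\|w-\hat x\|,4\}+1$. If $\|w-\hat x\|\le T$, then $\|\Pi_Vg_t\|\le T^{O(1)}$ and each iteration uses $O(p)$ rounds.

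*Proof.* We always have $\mathcal G(S)\ge e^{-T}$. For $u\in V$, Jensen's inequality gives

$$e^{\langle u,v_t-\hat x\rangle}\le e^T\int e^{\langle u,x-\hat x\rangle}\,d\mathcal G(x)=e^{T+5\|u\|^2/(2T)}.$$

Taking $u=T(v_t-\hat x)/5$ shows $\|v_t-\hat x\|\le\sqrt{10}<4$. Each $y_t$ is a convex combination of $v_t$ and earlier iterates. By (7) and Cauchy–Schwarz,

$$\sum_t\|x_t-y_t\|\le\sqrt{4pT\Delta/\tau}=\sqrt{512p^4/T}\le1.$$

This proves the first claim.

By (4), $\Pi_V\nabla P$ has norm and Lipschitz constant $T^{O(1)}$ on balls of radius $T^{O(1)}$ about $\hat x$. By strong convexity of the subproblem, $s$ is a $1/\tau$-Lipschitz function of $\Pi_W\nabla P(y)$ that vanishes at zero. The parameters $\tau,r,\eta$ and their inverses are at most $T^{O(1)}$. Hence $\phi$ is $T^{O(1)}$-Lipschitz, and bisection takes $O(\log T)=O(p)$ trials. ∎

### A.3 There are few learning steps

**Lemma A.5.** A phase has $O(T/p^2)$ learning steps.

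*Proof.* Apply Lemma 2.2 to $c_t=h_{ij}(x_t)^{3/2}$ for each sample. Lemma 2.1 and (7) give

$$\operatorname{avg}\max_t|h_{ij}(x_t)-h_{ij}(w)|^3\le7p^2\Delta.$$

Lemma 2.1 also gives $\operatorname{avg}|h_{ij}(w)-h_{ij}(x^*)|^3\le7\Delta$. Put $b_{ij}=\max_t|h_{ij}(x_t)-h_{ij}(x^*)|$. By Jensen's inequality, $\operatorname{avg}b_{ij}\le4p\Delta^{1/3}$. Define

$$\mathbf G=|\hat{\mathbf H}-\mathbf H_*|+\operatorname{avg}\,(b_{ij}+r)\,a_{ij}a_{ij}^\top,$$

where $|\cdot|$ is the matrix absolute value. Each of $\zeta/\Delta$, $r/\Delta$ and $\Delta^{-2/3}$ is at most $J^3$; for the second, use $r\le J^{-3/2}$ and $1/\Delta\le J^{9/2}$. Since $J\le T/p^2$,

$$\frac{\operatorname{tr}\mathbf G}\tau\le\frac{128p^3(2+4p)J^3}{T^2}=O(T/p^2). \tag{8}$$

Consider a learning step, and let $\mathbf E=\int_0^1\mathbf H(y+\sigma s)\,d\sigma-\hat{\mathbf H}$. Then $e=\Pi_W\mathbf Es$. Every point of the segment $[y,z]$ is within $\|s\|$ of $x_t$, so its coefficients differ from $h_{ij}(x^*)$ by at most $b_{ij}+\|s\|$. By (1),

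$$-\frac\alpha\tau\mathbf G\preceq\mathbf E\preceq\frac\alpha\tau\mathbf G.$$

Since $\rho>0$, both $e$ and $s$ are nonzero. Put $u=e/\|e\|$ and $u'=s/\|s\|$. Polarization gives

$$\frac\alpha2<u^\top\mathbf Eu'\le\frac\alpha{2\tau}\big(u^\top\mathbf Gu+u'^\top\mathbf Gu'\big)\le\frac\alpha\tau\operatorname{tr}\big(\mathbf G\,\Pi_{\operatorname{span}\{s,e\}}\big).$$

The subspaces removed in different learning steps are mutually orthogonal. There are therefore at most $2\operatorname{tr}\mathbf G/\tau$ such steps, and (8) finishes the proof. ∎

### A.4 Proof of Theorem 3.1

Consider a phase with valid input and $\|w-\hat x\|\le T$. Suppose, for a contradiction, that $P(x_t)-P^*>\Delta/2$ for every $t$. By convexity and Lemma A.1,

$$\langle g_t,\tilde x-x_t\rangle\le-\Delta/4. \tag{9}$$

We estimate the measure of the final set $S$ in two ways.

*Upper estimate.* By (9), $\Pi_Vg_t\ne0$. Hence (F1) shows that each cutting step keeps at most a fraction $1-1/e$ of the measure. By Lemma A.5, there are at least $0.9T$ cutting steps. Thus

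$$\mathcal G(S)\le(1-1/e)^{0.9T}\le e^{-0.4T}. \tag{10}$$

*Lower estimate.* Call a cutting step *long* if $\|s_t\|>r$. By (7), there are at most $4p\Delta/(\tau r^2)=512T/p^2$ long steps. Let $W'$ consist of the vectors in the final subspace $W$ that are orthogonal to $g_t$ for every long step. Let $U$ be the orthogonal complement of $W'$ in $V$. By Lemma A.5,

$$\dim U=O(T/p^2).$$

For long steps, $\Pi_{W'}g_t=0$. For the other cutting steps, (6) gives

$$\|\Pi_{W'}g_t\|\le3\tau r=\frac{3\Delta\sqrt T}{128}. \tag{11}$$

Let $\Gamma=\max_t\|\Pi_Vg_t\|$, which is at most $T^{O(1)}$ by Lemma A.4. Define the symmetric set

$$\mathcal C=\Big\{\xi\in V:\ \|\Pi_U\xi\|\le\frac\Delta{8\Gamma},\quad|\langle g_t,\Pi_{W'}\xi\rangle|\le\frac\Delta8\ \text{ for all cutting steps }t\Big\}.$$

By (6) and (9), $\langle g_t,\tilde x+\xi-v_t\rangle\le0$ for every $\xi\in\mathcal C$ and every cutting step. Hence $\tilde x+\mathcal C\subseteq S$.

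Let $\xi\sim N(0,\frac5T\Pi_V)$. Its components in $U$ and $W'$ are independent. Bounding each coordinate in $U$ separately, the first condition in $\mathcal C$ has probability at least $T^{-O(\dim U)}=e^{-O(T/p)}$.

By (11), each $\langle g_t,\Pi_{W'}\xi\rangle$ has standard deviation at most $3\sqrt5\Delta/128<\Delta/16$. By (F2), the remaining conditions hold together with probability at least $0.954^T\ge e^{-T/20}$. Now (F3) and $\|\tilde x-\hat x\|\le1$ give

$$\mathcal G(S)\ge\exp\big(-T/10-T/20-O(T/p)\big)\ge e^{-T/4}$$

for large $p_0$. This contradicts (10), so the phase outputs a point with error at most $\Delta/2$.

We finish by induction over the phases. Lemma A.1 supplies the first input. By Lemma A.4, all later inputs stay within distance $O(p)\le T$ of $\hat x$. There are $O(p)$ phases, each costing $O(pT)$ rounds. The choice of $p$ gives $p=O(\log(2J))$ and $T=O(p^2J)$, once $p_0$ is fixed. The total is $O(J\log^4(2J))$ rounds. Choosing $\epsilon$ so that $J$ is a small multiple of $k/\log^4k$ gives (3). ∎

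### A.5 Proof of Corollary 3.2

Return to the original units. A run of CNS with $\zeta=0$ and $\epsilon=\mu D^2/8$ gives a point within $D/2$ of $x^*$. Restart from that point, and repeat until the distance bound is at most $\mu/M$. The costs are dominated by a geometric series with sum $O(J_\mu\log^4J_\mu)$.

Then apply the NEWTON-STAR step $x^+=x-\mathbf H_*^{-1}\nabla P(x)$. By [1, Theorem 2.1], it satisfies $\|x^+-x^*\|\le\frac M{2\mu}\|x-x^*\|^2$, which gives the second term. ∎

## B Proof for CNR (Section 4)

The initial estimate is valid because $\|\mathbf H_*-\lambda\mathbf I\|_*\le\gamma R^2$. The later ones are valid by (2). Since $q'=O(\log\log k)$, inequality (3) allows us to take

$$\epsilon_b=A\left(\frac{\zeta_bD^2}{k^3}+\frac{MD^3}{k^{9/2}}\right)$$

for some $A\ge1$ with $A=\tilde O(1)$. Put $X_b=\epsilon_bk^{9/2}/(MD^3)\ge1$. Then

$$X_0\le2A\kappa k^{3/2},\qquad X_{b+1}=A\big(1+(7X_b)^{1/3}\big)\le3AX_b^{1/3}.$$

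Induction gives $X_b\le(3A)^{3/2}(\kappa k^{3/2})^{3^{-b}}$. This proves Theorem 4.1 when $q'=q$. If $q'<q$, then $(\kappa k^{3/2})^{3^{-q'}}\le(k^{9/2})^{1/\log k}=e^{9/2}$, and the theorem again follows. ∎

## C Proofs of the Lower Bounds (Section 5)

### C.1 From chains to data sets

Take $x^0=0$ and $\lambda=0$. Suppose that $F$ is a sum of $L$ terms $\psi(\ell(x))$. Here each $\ell$ is affine with $\|\nabla\ell\|\le4/\delta$, the function $\psi''$ is $1$-Lipschitz, and

$$0\le\psi''\le4\kappa D/\delta. \tag{12}$$

Represent each term by the sample

$$a=\frac{R\delta}4\nabla\ell,\qquad\varphi(t)=\nu\left(\frac{R\delta}4\right)^3\psi\left(\frac{4t}{R\delta}+\ell(0)\right).$$

Then $\|a\|\le R$, $0\le\varphi''\le\gamma$, and $\varphi''$ is $\nu$-Lipschitz. The objective is

$$P=\frac{M\delta^3}{64L}F. \tag{13}$$

Below, the terms are grouped into *links* of one or two terms. We give one link to each worker. The proofs work equally well if any number of workers each hold all the links.

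### C.2 Proof of Theorem 5.1

Let $K=k+1$ and $\delta=D/\sqrt K$. For orthonormal $u_1,\dots,u_K$, put $\xi_i=\langle u_i,x\rangle/\delta$ and $\xi_0=1$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(t)=\min\{t,1/K\}$ for $t\ge0$. Define

$$F=\sum_{i=1}^K\psi\Big(\xi_{i-1}-\xi_i-\frac1{2K}\Big).$$

Condition (12) follows from $\kappa\ge k^{-3/2}$. The point $x^*=\delta\sum_iu_i$ is a minimizer of norm $D$, with $F(x^*)=0$. All coefficients $h_{ij}(x^*)$ vanish, so the information given in advance does not depend on the vectors $u_i$.

Call a point *$t$-blind* if $|\xi_i|\le1/(8K)$ for all $i\ge t$. Near such a point, all links with index greater than $t$ vanish identically.

Simulate the method by answering its $t$-th query as if those links were identically zero. Denote the queries by $x^{(1)},\dots,x^{(k)}$ and the output by $x^{(K)}$. Then $x^{(t)}$ depends only on $u_1,\dots,u_{t-1}$ and the method's random choices. If every $x^{(t)}$ is $t$-blind, the simulation agrees with the real run.

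For a deterministic method, choose $u_t$ orthogonal to the earlier vectors and to $x^{(1)},\dots,x^{(t)}$. This is possible in dimension $2K$, and makes every $x^{(t)}$ $t$-blind.

For a randomized method, choose a uniformly random orthonormal frame. Given $u_1,\dots,u_{t-1}$, each $u_i$ with $i\ge t$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\,\xi_i(x^{(t)})^2\le K\varrho^2/(D^2(d-K))$. By Chebyshev's inequality and a union bound over $(t,i)$, blindness fails with probability at most $64K^5\varrho^2/(D^2(d-K))\le1/2$. Some fixed frame therefore has failure probability at most $1/2$.

At a $K$-blind output, the mean of the arguments of $\psi$ is at least $3/(8K)$. Jensen's inequality gives

$$F\ge K\psi\Big(\frac3{8K}\Big)=\frac9{1024K^2}.$$

By (13) with $L=K$, the error is at least $\frac9{65536}MD^3K^{-9/2}$. ∎

### C.3 Proof of Theorem 5.2

Let $K=k+1$ and $N=(q+1)K$. Define

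$$\sigma_0=\kappa k^{3/2},\qquad\sigma_{b+1}=\left(\frac{\sigma_b}{8(q+1)}\right)^{1/3}.$$

Then

$$\sigma_q\ge\frac{\sigma_0^{3^{-q}}}{\sqrt{8(q+1)}}. \tag{14}$$

If $\sigma_q<1$, the theorem follows from (14) and Theorem 5.1 with $2k$ rounds. We may therefore assume $\sigma_q\ge1$, which implies $\sigma_0\ge\dots\ge\sigma_q\ge1$.

**The construction.** Put $\delta=D/\sqrt{2N}$. Let $c_i=\sqrt K$ when $K$ divides $i$, and $c_i=1$ otherwise. For orthonormal $u_1,\dots,u_N$, set

$$\xi_0=1,\qquad\xi_i=\frac{\langle u_i,x\rangle}{c_i\delta},\qquad z_b=\xi_{bK}\quad(0\le b\le q+1).$$

Let $\psi$ be even, with $\psi(0)=0$ and $\psi''(t)=\min\{|t|,2\sigma_0/K\}$. Put $\Psi(w,t)=\psi(w+t)+\psi(w-t)$ and

$$F=\sum_{b=0}^q\ \sum_{i=bK+1}^{(b+1)K}\Psi\Big(\frac{\sigma_bz_b}K,\ \xi_{i-1}-\xi_i\Big).$$

Each $\Psi$ term is one link, and the inner sum is block $b$. The last coordinate of each block controls the curvature of the next.

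Condition (12) holds because $2\sigma_0/K\le2\kappa\sqrt K$. For $b\ge1$, we have $\sigma_b\le\sigma_0^{1/3}\le K^{3/2}$, so $\|\nabla(\sigma_bz_b/K)\|\le1/\delta$. The variable $z_0$ is constant. Thus every affine argument has gradient norm at most $3/\delta$, and Section C.1 applies with $L=2N$.

**What the method can discover.** Suppose that $u_1,\dots,u_\pi$ have been fixed when a query $x$ is made. We choose all later vectors orthogonal to $x$, so $\xi_i(x)=0$ for $i>\pi$.

Links with $i\le\pi+1$ depend only on $u_1,\dots,u_{\pi+1}$. Consider a link $i\ge\pi+2$ in block $b$. Its second argument is zero, so its value and gradient are

$$2\psi(\sigma_bz_b/K)\qquad\text{and}\qquad2\psi'(\sigma_bz_b/K)\,\frac{\sigma_b}K\nabla z_b.$$

If $bK>\pi$, then $z_b=0$, and the value, gradient and Hessian of the link all vanish. If $bK\le\pi$, its value and gradient depend only on $u_1,\dots,u_\pi$. Its Hessian depends only on $u_1,\dots,u_{\pi+K}$, since $i\le bK+K$.

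A gradient round can therefore be answered by fixing one more vector, and a Hessian round by fixing $K$ more. At the end, at most $k+qK=N-1$ vectors are fixed. Choose the remaining ones orthogonal to the output as well. Dimension $2N$ suffices, and the output has $\xi_N=0$.

**The cost of $\xi_N=0$.** The function $\Psi$ is convex and even in each argument, so it is nondecreasing in $|w|$ and in $|t|$. Replacing $\xi_i$ by $\min_{l\le i}|\xi_l|$ increases none of the numbers $|z_b|$ and $|\xi_{i-1}-\xi_i|$. Hence it does not increase $F$. By Jensen's inequality, neither does equalizing the increments within each block. Both operations preserve $\xi_N=0$.

After these operations, the two arguments of a link in block $b$ satisfy

$$0\le t=\frac{z_b-z_{b+1}}K\le w=\frac{\sigma_bz_b}K\le\frac{\sigma_0}K.$$

In this range, $\Psi(w,t)=w^3/3+wt^2$. Minimizing $F$, with or without the constraint $\xi_N=0$, thus reduces to minimizing

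$$\frac1{K^2}\sum_{b=0}^q\Big(\frac{\sigma_b^3z_b^3}3+\sigma_bz_b(z_b-z_{b+1})^2\Big)\quad\text{over}\quad1=z_0\ge\dots\ge z_{q+1}\ge0, \tag{15}$$

with or without $z_{q+1}=0$. In particular, $F$ has a minimizer in the span of the $u_i$ with $\xi\in[0,1]^N$. Its squared norm is at most $\delta^2\sum_ic_i^2\le D^2$, as Assumption 1.1 requires.

Let $z$ minimize (15) subject to $z_{q+1}=0$. Fix $b<q$ with $z_b>0$, and write $z_{b+1}=(1-\beta)z_b$. Let $v$ be the minimum of the summands with indices $b+1,\dots,q$, subject to $1=z_{b+1}\ge\dots\ge z_{q+1}=0$. Taking $z_{b+2}=0$ shows

$$v\le\tfrac13\sigma_{b+1}^3+\sigma_{b+1}\le\tfrac43\sigma_{b+1}^3.$$

The summands are homogeneous of degree three, so $\beta$ minimizes $\sigma_b\beta^2+v(1-\beta)^3$ on $[0,1]$. Comparison with $\beta=0$ gives $\sigma_b\beta^2\le3v\beta$, and hence

$$\beta\le\frac{4\sigma_{b+1}^3}{\sigma_b}=\frac1{2(q+1)}.$$

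By induction from $z_0=1$, we obtain $z_q\ge1/2$. Changing $z_{q+1}$ from $0$ to $z_q$ lowers (15) by $\sigma_qz_q^3/K^2\ge\sigma_q/(8K^2)$. By (13) and (14), every point with $\xi_N=0$ therefore has error at least

$$\frac{MD^3\sigma_q}{512\,(2N)^{5/2}K^2}\ge\frac c{(q+1)^3}\,\sigma_0^{3^{-q}}\,\frac{MD^3}{k^{9/2}}.\qquad∎$$

### C.4 Proof of Proposition 5.3

Let $K=k+1$, $y_0=D/\sqrt K$, and $y_i=\langle u_i,x\rangle$ for orthonormal $u_1,\dots,u_K$. Define

$$g(x)=\frac M{48}\left(\sum_{i=1}^K(y_{i-1}-y_i)^2\right)^{3/2}.$$

The function $\|\cdot\|^3$ has a $6$-Lipschitz Hessian [18], and the difference operator has norm at most $2$. Thus $g$ is convex with an $M$-Lipschitz Hessian. It has the minimizer $y_0\sum_iu_i$ of norm $D$, where both $g$ and its Hessian vanish.

If $y_i=0$ for $i\ge t$, the value and gradient depend only on $u_1,\dots,u_t$. Choosing the vectors as in Section C.2 therefore forces $y_K=0$ at the output. By Cauchy–Schwarz, the sum of squares is then at least $y_0^2/K=D^2/K^2$. Hence $g\ge MD^3/(48K^3)$. ∎
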